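\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\EE}{\mathcal E}
\newcommand{\hh}{\mathcal H}
\newcommand{\NN}{\mathcal N}
\newcommand{\fh}{f_{\hh}}
\newcommand{\wh}{\widehat w}
\newcommand{\zh}{\widehat z}
\newcommand{\Ch}{\widehat C}
\newcommand{\la}{\lambda}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of the Learning Bounds\\ for SGD with Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carratino, Rudi and Rosasco bounded the excess risk of multi-pass, mini-batch
stochastic gradient descent on random features. We prove their most general
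theorem, with constant or decreasing step-sizes, from three short lemmas. The
only substantial results we quote are Bernstein's inequality and the
Golden--Thompson inequality. The proof expands the iterate around a single
vector, the population ridge solution, and uses one covariance estimate for both
the data and the features. The resulting bound has one term less and fewer
logarithms than the original. We also show that the range of smoothness
exponents, $1/2\le r\le1$, cannot be extended upwards.
\end{abstract}

\section{Introduction}

Kernel methods have sharp statistical guarantees but are expensive on large
samples. Random features \cite{RahimiRecht} reduce the size of the model, and
stochastic gradients reduce the cost of fitting it. Carratino, Rudi and Rosasco
\cite{CRR} showed that, for least squares, the two can be combined without losing
the optimal rates of \cite{CDV}. Their proof passes through five auxiliary
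functions and ten lemmas. Its main estimates are imported or adapted from two
further analyses, one of multi-pass SGD \cite{LinRosasco} and one of ridge
regression with random features \cite{RudiRosasco}.

In this paper we give a proof that uses no result from these three works. The
starting point is an exact formula for the difference between the SGD iterate and
the population ridge solution. By the normal equation of the latter, the entire
bias of the algorithm is controlled by one number, the ridge approximation error.
That number is in turn controlled by an average of independent vectors. No
population gradient iteration has to be studied, and the concentration
inequalities never involve the iterates.

Section~2 describes the algorithm and earlier work. Section~3 states the results
and outlines the argument. Complete proofs are in the Appendix.

\medskip\noindent{\bf Notation}:
We write $[T]=\{1,\dots,T\}$, and $\wedge,\vee$ for minimum and maximum. For
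self-adjoint operators, $A_\la=A+\la I$, and $A\preceq A'$ means that $A'-A$ is
positive semi-definite. The operator $v\otimes v$ maps $w$ to $\scal vw v$. The
symbol $\lesssim$ hides a factor depending only on the quantities
$\kappa,B,p,R,\theta,\|L\|$ introduced below. It never hides a logarithm.

\section{Stochastic Gradients on Random Features}

Let $(x_i,y_i)_{i\in[n]}$ be independent samples from a distribution $\rho$ on
$X\times\R$, with marginal $\rho_X$ on $X$. The risk of a function $f$ is
$\EE(f)=\int(f(x)-y)^2d\rho(x,y)$. Given a probability space $(\Omega,\pi)$ and
a function $\psi:X\times\Omega\to\R$, draw $\omega_1,\dots,\omega_M$
independently from $\pi$ and set
\[
\phi_M(x)=M^{-1/2}\big(\psi(x,\omega_1),\dots,\psi(x,\omega_M)\big).
\]
The estimator is $\widehat f_t=\scal{\wh_t}{\phi_M(\cdot)}$, where $\wh_1=0$ and
\begin{equation}\label{sgd}
\wh_{t+1}=\wh_t-\frac{\gamma_t}{b}\sum_{i=b(t-1)+1}^{bt}
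\big(\scal{\wh_t}{\phi_M(x_{j_i})}-y_{j_i}\big)\phi_M(x_{j_i}),\qquad t\in[T].
\end{equation}
The indices $J=(j_1,\dots,j_{bT})$ are independent and uniform on $[n]$. Data,
features and indices are mutually independent. The expectation $\E_J$ is over the
indices only, and the probabilities in the theorems are over data and features.

\subsection{Related approaches}

Several works have revisited parts of the analysis in \cite{CRR}. Nguyen and
M\"ucke \cite{NM} treat batch spectral methods with random features over a wider
range of smoothness. Their argument, which in its 2023 version conditions on nine
concentration events, does not cover stochastic gradients. Lanthaler and Nelsen
\cite{LN} avoid operator concentration for ridge regression, with bounds that do
not adapt to the effective dimension. Wang \cite{Wang} studies ridge regression
under misspecification and heavy tails. Lin and Cevher \cite{LinCevher} refine
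the analysis of multi-pass SGD for exact kernels. None of these gives the theorem
considered here, and we know of no proof of it other than that of \cite{CRR}.

Most of our ingredients have precedents. The population ridge solution is the
reference point in \cite{RudiRosasco} and, for one-pass averaged SGD, in
\cite{NS}. The first half of Lemma~\ref{lm:sgd} is a standard spectral filter
computation \cite{BPR}. Its closest relative is \cite[Lemma~9]{CRR}, which
compares gradient descent with ridge regression at the population level. The
second half uses the martingale expansion of \cite{LinRosasco}, closed by a
self-bounding recursion of the kind used in \cite{YP}. Lemma~\ref{lm:cov} is a
known type of estimate, and we prove it by the method of \cite{AW} with the
dimension-free trace function of \cite{HKZ,Minsker}. Lemma~\ref{lm:rf} reproves
estimates of \cite{RudiRosasco}, replacing their interpolation between operator
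norms by a variance bound for one vector. Our contribution is the short route
through these ideas, together with the counterexample in
Proposition~\ref{pr:sharp}.

\section{Main Results}

We begin with the basic case and then state the general theorem. The assumptions
are those of \cite{CRR}.

\subsection{Worst case results}

\begin{ass}\label{as:bd}
The map $\psi$ is continuous, and $|\psi|\le\kappa$ for some $\kappa\ge1$.
\end{ass}

Let $\hh$ be the reproducing kernel Hilbert space of
$K(x,x')=\int\psi(x,\omega)\psi(x',\omega)d\pi(\omega)$. Let
$Lf=\int K(\cdot,x)f(x)d\rho_X(x)$ be the integral operator on $L^2(X,\rho_X)$.
As usual this space is taken to be separable, and its norm is written
$\|\cdot\|_\rho$. We leave aside the trivial case $L=0$, where the excess risk
vanishes.

\begin{ass}\label{as:fh}
The risk $\EE$ attains its infimum over $\hh$ at some $\fh\in\hh$.
\end{ass}

\begin{ass}\label{as:y}
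There are $B>0$ and $p>1$ such that $\E[y^{2k}\mid x]\le k!\,B^kp$ almost surely,
for every integer $k\ge1$.
\end{ass}

Fix $\delta\in(0,1)$, $b\in[n]$ and $\theta\in[0,1)$, and put
$\mu=\theta\wedge(1-\theta)$. The step-sizes are
$\gamma_t=\gamma\kappa^{-2}t^{-\theta}$ with $\gamma>0$. The parameters obey the
conditions of \cite[Theorem~3]{CRR}:
\begin{equation}\label{cond}
\begin{gathered}
n\ge32\log^2\frac2\delta,\qquad
M\ge\big(4+18\gamma T^{1-\theta}\big)\log\frac{12\gamma T^{1-\theta}}{\delta},\\
\gamma\le\frac{n}{9T^{1-\theta}\log\frac n\delta}\wedge
\begin{cases}\mu/7,&\theta>0,\\[2pt] \frac1{8(1+\log T)},&\theta=0.\end{cases}
\end{gathered}
\end{equation}

\begin{theorem}\label{th:worst}
Let Assumptions~\ref{as:bd}--\ref{as:y} and \eqref{cond} hold with $\theta=0$,
and set $R=\|\fh\|_\hh$. For each $t\in[T]$, with probability at least
$1-6\delta$,
\[
\E_J\big[\EE(\widehat f_{t+1})\big]-\EE(\fh)\lesssim
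\frac{\gamma(1+\log t)}b+\frac{\gamma t\log\frac2\delta}{n}
+\frac{\log\frac2\delta}M+\frac1{\gamma t}.
\]
\end{theorem}

For instance, take $b$ of order $\sqrt n$, $T$ of order $\sqrt n\log n$ and
$\gamma=1/(8+8\log T)$. Then $O(\sqrt n\log n)$ features give excess risk
$O(1/\sqrt n)$.

\subsection{Refined analysis and fast rates}

Faster rates depend on the effective dimension $\NN(\la)=\Tr(L_\la^{-1}L)$ and on
the smoothness of $\fh$.

\begin{ass}\label{as:src}
For some $r\in[1/2,1]$, we have $\fh=L^rg$ in $L^2(X,\rho_X)$ with
$\|g\|_\rho\le R$.
\end{ass}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:bd}--\ref{as:src} and \eqref{cond} hold. Fix $t\in[T]$
and put $\tau=\gamma t^{1-\theta}$ and $N=\NN(\kappa^2/\tau)$. With probability
at least $1-6\delta$,
\begin{equation}\label{main}
\E_J\big[\EE(\widehat f_{t+1})\big]-\EE(\fh)\lesssim
\frac{\gamma(1+\log t)}{b\,t^{\mu}}+\frac{N\log\frac2\delta}{n}
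+\Big(\frac N\tau\Big)^{2r-1}\frac{\log\frac2\delta}{M}+\frac1{\tau^{2r}}.
\end{equation}
If $\tau<1$, the third term can be omitted.
\end{theorem}

Under the same conditions, \cite[Theorem~3]{CRR} bounds the left side of
\eqref{main}, with probability $1-9\delta$, by
\begin{equation}\label{old}
\begin{split}
c_1\frac{\gamma(\log t\vee1)}{b\,t^\mu}
&+\Big(c_2+c_3\frac{\tau\vee1}M\log\frac M\delta\Big)
\frac Nn(\log^2t\vee1)\log^2\frac4\delta\\
&+c_4\Big(\Big(\frac{\kappa^2N}\tau\Big)^{2r-1}\frac{\log\frac2\delta}M
\log^{2-2r}(11\tau)+\frac1{\tau^{2r}}\Big),
\end{split}
\end{equation}
with constants independent of $b,\gamma,n,t,M,\delta$. (For $\tau<1/11$ the last
logarithm is negative, and we read it as zero.) The bound \eqref{main} implies
\eqref{old} term by term. Theorems~1 and~2 of \cite{CRR} and their corollaries
are obtained there from \eqref{old} by setting $\theta=0$ and suppressing
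logarithms, so they follow from Theorem~\ref{th:main} in the same way.

The restriction $r\le1$ appears in the appendix of \cite{CRR} (Remark~1), while
the main text asks only for $r\ge1/2$. The restriction is necessary.

\begin{proposition}\label{pr:sharp}
For every $r>1$ there is a problem satisfying
Assumptions~\ref{as:bd}--\ref{as:y}, with $\fh$ in the range of $L^r$, for which
no choice of $c_1,\dots,c_4$ makes \eqref{old} a valid bound with probability
$1-9\delta$ under \eqref{cond}.
\end{proposition}

\subsection{Sketch of the Proof}

Let $\kappa=1$ and $\la=1/\tau$. Let $u\in\R^M$ be the population ridge solution
with parameter $\la$, and let $a$ be its distance from $\fh$ in $L^2(X,\rho_X)$.
Unrolling \eqref{sgd} around $u$ gives
\[
\wh_{t+1}-u=G\zh-\Pi u+\text{martingale},
\]
where $\zh$ is the empirical correlation between the features and the residuals
of $u$. The matrices $G$ and $\Pi/\la$ are polynomials in the empirical
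covariance $\Ch$, and both are at most a constant times $\Ch_\la^{-1}$. So we
only need to measure the two vectors $\zh$ and $\la u$ (Lemma~\ref{lm:sgd}).

The normal equation for $u$ says that $\la u$ is the mean of $\zh$, and that its
relevant norm is at most $a$. The martingale gives the first term of \eqref{main},
and the deviation of $\zh$ from its mean gives the second. The last two terms
bound $a^2$ (Lemma~\ref{lm:rf}). To pass between empirical and population norms
we use Lemma~\ref{lm:cov}, once for the features and once for the data.

\section{Conclusions}

The bound of \cite{CRR} follows from one identity for the iterates and from
concentration of independent averages. The step-size schedule is analysed only in
Lemma~\ref{lm:sgd}, which holds for every fixed sample. The smoothness exponent
matters only in Lemma~\ref{lm:rf}, which involves neither the sample nor the
algorithm. Other schedules, or other ways of sampling features, can therefore be
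studied by changing one lemma at a time.

\appendix
\section{Appendix}

\subsection{Preliminary definitions}

\paragraph{Quoted results.}
The Golden--Thompson inequality (see \cite{FT}) states that
$\Tr e^{A+A'}\le\Tr(e^Ae^{A'})$ for symmetric matrices $A,A'$.

For Bernstein's inequality, let $\zeta_1,\dots,\zeta_m$ be independent copies of
a random vector $\zeta$ in a separable Hilbert space, with
$\E\|\zeta\|^k\le\frac12k!\,\sigma^2U^{k-2}$ for all integers $k\ge2$. This holds
in particular if $\|\zeta\|\le U$ and $\E\|\zeta\|^2\le\sigma^2$. Then, with
probability at least $1-\delta$,
\begin{equation}\label{bern}
\Big\|\frac1m\sum_{i=1}^m\zeta_i-\E\zeta\Big\|^2
\le32\Big(\frac{\sigma^2\ell}m+\frac{U^2\ell^2}{m^2}\Big),
\qquad\text{where }\ell=\log\frac2\delta.
\end{equation}
This is the bound
$\Pr(\|\sum_i\zeta_i\|\ge x)\le2\exp(-x^2/(2m\sigma^2+2Ux))$ for centred vectors
(\cite{PS}; \cite[Theorem~3.3.4]{Yur}), applied to $\zeta-\E\zeta$ with
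parameters $2\sigma$ and $2U$.

\paragraph{Parameters.}
Replace $\psi,\wh_t,\gamma_t,g$ by
$\psi/\kappa,\kappa\wh_t,\kappa^2\gamma_t,\kappa^{2r}g$. This preserves
\eqref{sgd} and $\widehat f_t$, and turns $L$ into $L/\kappa^2$. So we assume
$\kappa=1$. Fix $t\in[T]$ and put $\la=1/\tau=1/(t\gamma_t)$, so that
$N=\NN(\la)$. We use \eqref{cond} only through $\ell\le n$ and the two
consequences
\begin{gather}
\beta_s:=\gamma s^{-\mu}(1+\log s)\le1/7\quad\text{for all }s\in[T],\label{step}\\
\la\,(n\wedge M)\ge8\log\frac2{\la\delta}\ge\ell\quad\text{if }\la\le1.\label{size}
\end{gather}
Inequality \eqref{step} is immediate for $\theta=0$, and otherwise follows from
$\mu(1+\log s)\le1+\mu\log s\le s^\mu$. In \eqref{size}, the bound on $M$ follows
from $\gamma T^{1-\theta}\ge1/\la\ge1$. For $n$, we have $n\ge16$ and
$\la n\ge9\log(n/\delta)\ge2$, hence also $n/\delta\ge2/(\la\delta)$. Note too
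that $N\ge\|L\|/2$ when $\la\le1$, so in that case $N+1\lesssim N$.

\paragraph{Operators.}
Write $\phi=\phi_M$ and $\psi_\omega=\psi(\cdot,\omega)$, so that
$\|\phi(x)\|\le1$ and $\|\psi_\omega\|_\rho\le1$. Define
$S:\R^M\to L^2(X,\rho_X)$ by $Sw=\scal w{\phi(\cdot)}$. There are two covariance
operators, each with an empirical version:
\begin{align*}
C&=S^*S=\E_x[\phi(x)\otimes\phi(x)],
&\Ch&=\frac1n\sum_{i=1}^n\phi(x_i)\otimes\phi(x_i),\\
L&=\E_\omega[\psi_\omega\otimes\psi_\omega],
&L_M&=SS^*=\frac1M\sum_{j=1}^M\psi_{\omega_j}\otimes\psi_{\omega_j}.
\end{align*}
By the minimality of $\fh$, the function $\varepsilon(x)=\E[y\mid x]-\fh(x)$ is
orthogonal to $\hh$ in $L^2(X,\rho_X)$. Since $L\varepsilon\in\hh$, we get
$\E_\omega\scal\varepsilon{\psi_\omega}_\rho^2=\scal\varepsilon{L\varepsilon}_\rho=0$.
Thus almost surely $S^*\varepsilon=0$, and therefore
\begin{equation}\label{risk}
\int y\,\phi(x)\,d\rho=S^*\fh,\qquad
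\EE(Sw)-\EE(\fh)=\|Sw-\fh\|_\rho^2\quad\text{for all }w\in\R^M.
\end{equation}

\subsection{Error decomposition}

For any $u\in\R^M$, set
\[
\zh=\frac1n\sum_{i=1}^n\big(y_i-\scal u{\phi(x_i)}\big)\phi(x_i).
\]
Let $\xi_k$ be the average of $(\scal{\wh_k}{\phi(x_i)}-y_i)\phi(x_i)$ over the
whole sample, minus its average over the $k$-th mini-batch. The $\xi_k$ are
martingale differences with respect to the indices, and \eqref{sgd} reads
\[
\wh_{k+1}-u=(I-\gamma_k\Ch)(\wh_k-u)+\gamma_k\zh+\gamma_k\xi_k .
\]
Put $\Pi_{k,s}=\prod_{i=k+1}^s(I-\gamma_i\Ch)$ and
$G_s=\sum_{k=1}^s\gamma_k\Pi_{k,s}$. Unrolling the recursion gives
\begin{equation}\label{dec}
\wh_{s+1}-u=G_s\zh-\Pi_{0,s}u+d_{s+1},\qquad
d_{s+1}=\sum_{k=1}^s\gamma_k\Pi_{k,s}\xi_k .
\end{equation}

\subsection{Lemmas}

The first lemma contains everything we need about the algorithm. Let
$Y=\frac1n\sum_iy_i^2$.

\begin{lemma}\label{lm:sgd}
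Assume \eqref{step}. For any fixed data and features, and any $u\in\R^M$,
\[
\E_J\big\|\Ch_\la^{1/2}(\wh_{t+1}-u)\big\|^2\le
\Big(\frac2{1-\theta}\big\|\Ch_\la^{-1/2}\zh\big\|
+\big\|\Ch_\la^{-1/2}\la u\big\|\Big)^2+\frac{10\,Y\beta_t}b .
\]
\end{lemma}

\begin{proof}
Let $D_k=\E_J\|\Ch_\la^{1/2}d_k\|^2$, with $d_1=0$. Since $\E_Jd_{t+1}=0$, the
left side equals $\|\Ch_\la^{1/2}(G_t\zh-\Pi_{0,t}u)\|^2+D_{t+1}$.

\emph{The mean.} The matrices $\Pi_{k,s}$ and $G_s$ are polynomials in $\Ch$, and
$0\preceq\Ch\preceq I$. The step-sizes are nonincreasing and at most $1$. From
$(1-x)^j\le1/(1+jx)$ on $[0,1]$ we get
\begin{equation}\label{filter}
0\preceq\Pi_{k,s}\preceq\big(I+(s-k)\gamma_s\Ch\big)^{-1}.
\end{equation}
In particular $\|\Ch_\la\Pi_{0,t}\|\le\la$. By telescoping,
$\Ch G_t=I-\Pi_{0,t}$. Also
$\la\|G_t\|\le\la\sum_{k\le t}\gamma_k\le1/(1-\theta)$. Hence
$\|\Ch_\la G_t\|\le2/(1-\theta)$, and these two norm bounds give the first term.

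\emph{The noise.} Let
$\widehat\EE(w)=\frac1n\sum_i(\scal w{\phi(x_i)}-y_i)^2$. The mean
$\E_J\wh_k=\wh_k-d_k$ follows batch gradient descent. At step $k$ its vector of
residuals is multiplied by $I-\gamma_k\Gamma$, where the matrix
$\Gamma_{ij}=\scal{\phi(x_i)}{\phi(x_j)}/n$ satisfies $0\preceq\Gamma\preceq I$.
So $\widehat\EE(\E_J\wh_k)\le\widehat\EE(0)=Y$. Let $D=\max_{k\le t+1}D_k$, which
is finite. A mini-batch consists of $b$ independent draws, so for $k\le t$
\[
b\,\E_J\|\xi_k\|^2\le\E_J\widehat\EE(\wh_k)
=\widehat\EE(\E_J\wh_k)+\E_J\|\Ch^{1/2}d_k\|^2\le Y+D.
\]
For $1\le k\le s\le t$, we combine \eqref{filter} with $\gamma_s\Ch\preceq I$ and
$\la\le1/(s\gamma_s)$ to get
\[
\|\Ch_\la^{1/2}\Pi_{k,s}\|^2\le\|\Ch\,\Pi_{k,s}\|+\la\le\frac2{(s+1-k)\gamma_s}.
\]
Moreover
\[
\frac{k\gamma_k^2}{\gamma_s}=\gamma s^\theta k^{1-2\theta}\le\gamma s^{1-\mu},
\qquad
\sum_{k=1}^s\frac1{k(s+1-k)}=\frac2{s+1}\sum_{k=1}^s\frac1k\le\frac{2(1+\log s)}s .
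\]
Martingale differences are orthogonal, so for every $s\le t$
\begin{equation}\label{boot}
D_{s+1}\le\frac{Y+D}b\sum_{k=1}^s\frac{2\gamma_k^2}{(s+1-k)\gamma_s}
\le\frac{4\beta_s}b\,(Y+D).
\end{equation}
By \eqref{step} this gives $D\le\frac47(Y+D)$, that is, $Y+D\le\frac73Y$.
Inserting this in \eqref{boot} with $s=t$ gives $D_{t+1}\le10Y\beta_t/b$.
\end{proof}

The second lemma applies to both pairs $(C,\Ch)$ and $(L,L_M)$.

\begin{lemma}\label{lm:cov}
Let $v_1,\dots,v_m$ be i.i.d.\ vectors of norm at most $1$ in a separable Hilbert
space. Put $\Sigma=\E[v_1\otimes v_1]$ and
$\widehat\Sigma=\frac1m\sum_iv_i\otimes v_i$. If $\la,\delta\in(0,1]$ and
$\la m\ge8\log\frac2{\la\delta}$, then with probability at least $1-\delta$
\[
\Sigma_\la\preceq2\widehat\Sigma_\la,\qquad\text{and hence}\qquad
\widehat\Sigma_\la^{-1}\preceq2\Sigma_\la^{-1}.
\]
\end{lemma}

\begin{proof}
Suppose first that the dimension is finite. Let
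$Z_i=(\Sigma-2v_i\otimes v_i)/4$ and $Z=\sum_iZ_i$. Then $\|Z_i\|\le1$,
$\E Z_i=-\Sigma/4$ and $\E Z_i^2\preceq(4\Sigma-3\Sigma^2)/16\preceq\Sigma/4$.
Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\E e^{Z_i}\preceq I$. Removing one
summand at a time by Golden--Thompson and independence gives
$\E\Tr e^Z\le\Tr I$. So the nonnegative function $F(x)=e^x-1-x$ satisfies
\[
\E\Tr F(Z)\le-\E\Tr Z\le m/4 .
\]
The conclusion fails only if $Z$ has an eigenvalue larger than $s=\la m/4$. In
that case
\[
\Tr F(Z)\ge F(s)=s\sum_{k\ge1}\frac{s^k}{(k+1)!}\ge s\,(e^{s/2}-1),
\]
because $k+1\le2^k$. By Markov's inequality this has probability at most
$1/(\la(e^{\la m/8}-1))\le\delta$.

In infinite dimension, apply this to the projections of the $v_i$ onto the first
$d$ vectors of an orthonormal basis. The failure events increase with $d$, and
their union is the failure event in the whole space.
\end{proof}

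The third lemma concerns the population ridge solution and its error,
\begin{equation}\label{ridge}
u=C_\la^{-1}S^*\fh=S^*L_{M,\la}^{-1}\fh,\qquad
a=\|\fh-Su\|_\rho=\la\|L_{M,\la}^{-1}\fh\|_\rho .
\end{equation}

\begin{lemma}\label{lm:rf}
Let $\la\le1$, and assume \eqref{size} and Assumption~\ref{as:src}. With
probability at least $1-3\delta$ over the features,
\[
\|u\|^2\le2R^2,\qquad \Tr(C_\la^{-1}C)\lesssim N,\qquad
a^2\lesssim\la^{2r}+\frac{(\la N)^{2r-1}\ell}M .
\]
\end{lemma}

\begin{proof}
We work on the event $L_{M,\la}^{-1}\preceq2L_\la^{-1}$ given by
Lemma~\ref{lm:cov}, and use \eqref{bern} twice. Since $r\ge1/2$ and $\|L\|\le1$,
\[
\|u\|^2\le\scal\fh{L_{M,\la}^{-1}\fh}_\rho
\le2\scal g{L^{2r}L_\la^{-1}g}_\rho\le2R^2 .
\]

Next, $q(\omega)=\|L_\la^{-1/2}\psi_\omega\|_\rho^2$ lies in $[0,1/\la]$ and has
mean $N$. Apply \eqref{bern} to $q$ with $U=1/\la$ and $\sigma^2=N/\la$. As
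$\ell\le\la M$,
\[
\Tr(C_\la^{-1}C)=\Tr(L_{M,\la}^{-1}L_M)\le\frac2M\sum_{j=1}^Mq(\omega_j)
\lesssim N+\sqrt{N+1}\lesssim N .
\]

Finally, let $h=L_\la^{-1}L^rg$, so that $\|h\|_\rho\le R\la^{r-1}$. Substituting
$\fh=L_{M,\la}h+(L-L_M)h$ in \eqref{ridge} gives
\begin{equation}\label{res}
a\le R\la^r+\sqrt{2\la}\,\big\|L_\la^{-1/2}(L_M-L)h\big\|_\rho .
\end{equation}
The last vector is the centred average of $M$ copies of
$\zeta=\scal h{\psi_\omega}_\rho\,L_\la^{-1/2}\psi_\omega$, and
$\|\zeta\|_\rho\le R\la^{r-3/2}$. To bound the variance, write $h=h_1+h_2$, where
$h_1$ is the component of $h$ along the eigenvalues of $L$ larger than $\la N$.
Since $r\le1$ and $r\ge1/2$, respectively,
\[
\|h_1\|_\rho\le R(\la N)^{r-1},\qquad
\|L^{1/2}h_2\|_\rho\le R(\la N)^{r-1/2}.
\]
Using $\E q=N$ for $h_1$ and $q\le1/\la$ for $h_2$,
\[
\E\|\zeta\|_\rho^2=\E\big[q(\omega)\scal h{\psi_\omega}_\rho^2\big]
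\le2N\|h_1\|_\rho^2+\frac2\la\|L^{1/2}h_2\|_\rho^2
\le\frac{4R^2}\la(\la N)^{2r-1}.
\]
Now \eqref{bern} and \eqref{res} give
$a^2\lesssim\la^{2r}+(\la N)^{2r-1}\ell/M+\la^{2r}\ell^2/(\la M)^2$. The last
term is at most $\la^{2r}$.
\end{proof}

\subsection{Proofs of Theorems}

\begin{proof}[\bf Proof of Theorem~\ref{th:main}]
By Assumption~\ref{as:y}, inequality \eqref{bern} applies to $y^2$ with $U=B$ and
$\sigma^2=2pB^2$. Since $\ell\le n$, we have $Y\lesssim1$ with probability at
least $1-\delta$. We work on this event.

If $\la>1$, apply Lemma~\ref{lm:sgd} with $u=0$. Here
$C\preceq I\preceq\Ch_\la$ and $\|\zh\|^2\le Y$, so
$\E_J\|S\wh_{t+1}\|_\rho^2\lesssim1$. Since $\|\fh\|_\rho\le R$, \eqref{risk}
shows that the excess risk is $\lesssim1\le\la^{2r}$. This settles the case
$\tau<1$.

Now let $\la\le1$ and take $u$ as in \eqref{ridge}. Condition on features for
which \eqref{risk} and the conclusions of Lemma~\ref{lm:rf} hold. By \eqref{risk}
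and the normal equation $C_\la u=S^*\fh$, the mean of $\zh$ is
$S^*(\fh-Su)=\la u$. As $\|C_\la^{-1/2}S^*\|\le1$, it follows that
\begin{equation}\label{key}
\|C_\la^{-1/2}\la u\|\le a,\qquad\|C_\la^{-1/2}\zh\|\le a+\Delta,
\qquad\text{where }\Delta=\|C_\la^{-1/2}(\zh-\E\zh)\|.
\end{equation}

To bound $\Delta$, let $\zeta=(y-\scal u{\phi(x)})\,C_\la^{-1/2}\phi(x)$. We have
$|\scal u{\phi(x)}|\le\sqrt2R$ and $\E[|y|^k\mid x]\le(k!B^kp)^{1/2}$. Hence
$\E[|y-\scal u{\phi(x)}|^k\mid x]\le k!\,c^k$ for some $c=c(B,p,R)$. Also
$\|C_\la^{-1/2}\phi(x)\|^2$ is at most $1/\la$ and has mean $\Tr(C_\la^{-1}C)$.
So \eqref{bern} applies with $U=c/\sqrt\la$ and
$\sigma^2=2c^2\Tr(C_\la^{-1}C)\lesssim N$. With probability at least $1-\delta$,
\[
\Delta^2\lesssim\frac{N\ell}n+\frac{\ell^2}{\la n^2}
\le\frac{(N+1)\ell}n\lesssim\frac{N\ell}n .
\]

By Lemma~\ref{lm:cov} and \eqref{size}, with probability at least $1-\delta$ we
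also have $C_\la\preceq2\Ch_\la$ and $\Ch_\la^{-1}\preceq2C_\la^{-1}$. Then
\eqref{risk}, Lemma~\ref{lm:sgd} and \eqref{key} give
\[
\E_J\big[\EE(\widehat f_{t+1})\big]-\EE(\fh)
\le2a^2+4\,\E_J\big\|\Ch_\la^{1/2}(\wh_{t+1}-u)\big\|^2
\lesssim\frac{\beta_t}b+\Delta^2+a^2 .
\]
Inserting the bounds on $\Delta^2$ and $a^2$ yields \eqref{main}. The excluded
events have total probability at most $\delta+3\delta+\delta+\delta=6\delta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:worst}]
It is standard that every $f\in\hh$ equals $L^{1/2}g$ in $L^2(X,\rho_X)$ for some
$g$ with $\|g\|_\rho\le\|f\|_\hh$. Apply Theorem~\ref{th:main} with $r=1/2$ and
$\theta=0$, and use $N\le\Tr(L)/\la\le\tau$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{pr:sharp}]
Let $X=\{1,2,\dots\}$, with $\rho_X(\{x\})=\nu_x$ proportional to $x^{-r}$, and
let $y=\mathbf 1_{\{x=1\}}$. Let $\omega$ be a sequence of independent uniform
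signs, and let $\psi(x,\omega)$ be its $x$-th entry. Then
$K(x,x')=\mathbf 1_{\{x=x'\}}$, and $L$ is multiplication by $\nu_x$. So
Assumptions~\ref{as:bd}--\ref{as:y} hold, and $\NN(\la)=O(\la^{-1/r})$. The
function $\fh=\mathbf 1_{\{1\}}$ has zero risk. It is an eigenfunction of $L$, so
it lies in the range of $L^r$.

The vectors $\phi(1),\phi(2),\dots$ are i.i.d.\ unit vectors with covariance
$I/M$. Apply Lemma~\ref{lm:cov} with $\la=1/(2M)$, $\delta=1/2$ and
$m=\lceil16M\log(8M)\rceil$. With probability at least $1/2$,
\[
\sum_{x=2}^{m+1}\phi(x)\otimes\phi(x)\succeq\frac m{4M}I\succeq I .
\]
On this event every $w\in\R^M$ satisfies
\[
\EE(Sw)\ge\nu_{m+1}\big[(1-\scal w{\phi(1)})^2+\|w\|^2\big]\ge\nu_{m+1}/2 .
\]

Now take $\delta=1/20$, $\theta=0$, $t=T$ and $\gamma=1/(8+8\log T)$, and let $M$
be the least integer allowed by \eqref{cond}. Take $b=n$ so large that
\eqref{cond} holds and the first line of \eqref{old} is at most $T^{-2r}$. Up to
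constants and powers of $\log T$, the lower bound above is $T^{-r}$, while
\eqref{old} is at most
\[
T^{-1-(1-1/r)(2r-1)}+T^{-2r}=T^{-r-(r-1)^2/r}+T^{-2r}.
\]
So for large $T$ the bound \eqref{old} fails with probability at least
$1/2>9\delta$.
\end{proof}

\end{document}
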